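# Dying Experts with Partial Knowledge: Efficient Algorithms with Sharp Regret Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In the dying experts problem, experts become permanently unavailable over time, and the learner competes with the best ordering of the experts. The minimax regret was known, up to constant factors, when the order of dying is either fully known or fully unknown. We determine it for every state of knowledge about the order and every horizon $T$. If $m$ of the $K$ experts may die, one at a time, in an order known to lie in a set $\mathcal F$, the minimax regret is
$$\Theta\Big(\min\big\{T,\sqrt{T(m+\ln K+\ln|\mathcal F|)}\big\}\Big),$$
whatever the structure of $\mathcal F$. This follows from a theorem that also allows simultaneous deaths. The theorem gives the exact leading constant whenever the horizon and the logarithm of the number of effective experts are both large compared with $m$. For partial orders we attain the optimal rate in polynomial time. Finally, when the order is known, we give one algorithm that is within a constant factor of the minimax regret of each individual schedule of deaths.

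## 1 Introduction

In decision-theoretic online learning, Learner repeatedly spreads its weight over $K$ experts and pays their weighted loss (Freund and Schapire, 1997). Shayestehmanesh, Azami and Mehta (2019) introduced the variant in which experts can die, as happens when a contract expires or a decision rule is disqualified. Performance is measured by the ranking regret, which compares Learner with the best ordering of the experts.

Suppose that deaths occur on $m$ of the $T$ rounds. Those authors proved that the minimax regret is $\Theta(\sqrt{mT\log K})$ when the order of dying is unknown. For a known order with one death at a time, they proved the bounds $\Omega(\sqrt{mT})$ and $O(\sqrt{T(m+\log K)})$. They left open the regimes between these two cases. Such regimes arise easily: a broker may know the order in which each provider's contracts expire without knowing how the providers interleave, or may hold an imperfect prediction of the whole order.

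We settle this question for arbitrary knowledge about the order. We represent the knowledge by a *dying tree*, whose paths are the sequences of alive sets that Learner considers possible. A short recursion assigns to the tree a number $N$ of effective experts, and Hedge then has regret at most $\sqrt{(T/2)\ln N}$.

For general comparator classes, a bound obtained by counting can be very loose. Here it is always tight, because every death at least halves the number of effective experts. Nature can therefore hold a contest among the experts with the largest counts, kill the winner, and start again. Each contest yields regret in proportion to the part of $\ln N$ that it uses up.

**Contributions.** Let $V_T$ be the minimax regret for a dying tree of height $m$.

1. For every tree and every $T$ (Theorems 2 and 3),
$$\tfrac1{30}\min\{T,\sqrt{T\ln N}\}\le V_T\le\min\{T,\sqrt{(T/2)\ln N}\}.$$
For single deaths, this gives the formula in the abstract (Corollary 1). The two earlier results are its extreme cases.
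2. If $\min\{T,\ln N\}/(m+1)\to\infty$, then $V_T=(1-o(1))\,T\phi(\ln N/T)$ for an explicit function $\phi$, uniformly over all trees. If also $T/\ln N\to\infty$, this is $(1-o(1))\sqrt{(T/2)\ln N}$.
3. We efficiently convert any forecaster of the next death into an algorithm for dying experts (Theorem 4). This gives optimal polynomial-time algorithms for partial orders and for predicted orders (Theorem 5).
4. We also treat knowledge of the *dates* of death (Theorem 6). If the order is known, learning the dates improves the minimax regret by at most a constant factor, on every schedule. For arbitrary joint knowledge of order and dates, we determine the minimax regret within a factor $O(\log\log K)$.

Arguments that are omitted or only sketched below are given in full in the appendices.

## 2 Background and related work

The experts are $[K]=\{1,\dots,K\}$ with $K\ge2$, and Learner knows $T$. In round $t$, Nature announces the set $E^t$ of alive experts, where $E^1=[K]$ and $\emptyset\ne E^{t+1}\subseteq E^t$. Learner plays a distribution $p_t$ on $E^t$, observes the losses $\ell_t(i)\in[0,1]$ of all alive experts, and pays $\hat\ell_t=p_t\cdot\ell_t$. An ordering $\pi$ of $[K]$ uses its first alive expert, denoted $\sigma^t(\pi)$. The ranking regret is
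$$\sum_{t=1}^T\hat\ell_t-\min_\pi\sum_{t=1}^T\ell_t(\sigma^t(\pi)).$$

We use the vocabulary of Shayestehmanesh et al. (2019). A *night* is a round after which some expert dies. A *day* is a maximal run of rounds with the same alive set. The *behavior* of $\pi$ is the sequence of experts it uses. A sequence of alive experts is a behavior exactly when it switches only upon the death of its current expert; to realize it, list its experts in order of appearance. A *phase* of $\pi$ is a maximal run of rounds in which it uses one expert.

A **dying tree** $\mathcal T$ is a rooted tree whose nodes $v$ carry nonempty sets $E_v$. The root carries $[K]$, and the children of $v$ carry distinct proper subsets of $E_v$. Nature starts at the root and, after each round, either stays or moves to a child. Learner knows the tree, but not the path or the times of the moves. We write $m$ for the height, $V_T(\mathcal T)$ for the minimax regret, and $u\succ v$ when $u$ is a proper descendant of $v$.

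A nonempty set $\mathcal F$ of sequences of $m\le K-1$ distinct experts defines the tree of its prefixes. In that game one expert dies per night, and the deaths form a prefix of a member of $\mathcal F$. We denote its minimax regret by $V_T(\mathcal F)$.

For a learning rate $\eta>0$, define the mix loss $\mu_t=-\frac1\eta\ln\sum_ip_t(i)e^{-\eta\ell_t(i)}$. Hoeffding's lemma gives
$$\hat\ell_t\le\mu_t+\eta/8.\tag{1}$$
Over $n$ rounds, Hedge with initial weights $w_i$ summing to at most one therefore has regret at most $\ln(1/w_i)/\eta+\eta n/8$ against action $i$. With $k$ actions, uniform weights and a tuned $\eta$, this is $\sqrt{(n/2)\ln k}$ (Cesa-Bianchi and Lugosi, 2006, Chapter 2).

**Related work.** Kleinberg et al. (2010) proved that the ranking regret for general sleeping experts is $\Theta(\sqrt{TK\log K})$. Kanade and Steinke (2014) showed that an efficient algorithm for that problem would learn DNFs. The closest work to ours is Shayestehmanesh et al. (2019), and we know of no later improvement of its bounds. From it we take the notion of effective experts, the grouping of orderings by their current expert, and the idea of killing a day's best expert in a lower bound. Growing sets of experts are studied by Gofer et al. (2013) and Mourtada and Maillard (2017).

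For a fixed set of experts, the sharpness of $\sqrt{(T/2)\ln K}$ is classical (Cesa-Bianchi and Lugosi, 2006; Orabona and Pál, 2015). For binary classification with unrestricted instances, the regret is governed by the Littlestone dimension (Ben-David et al., 2009; Alon et al., 2021). Our duels are the blocks of random signs used by Ben-David et al. Our number $N$ is a sequential covering number in the sense of Rakhlin et al. (2015).

The expression $K+\log|\mathcal F|$ also appears in sorting under partial information (Fredman, 1976). Our forecaster for partial orders is modeled on topological heapsort (Haeupler et al., 2025) and its extension to antimatroids (Berendsohn, 2025). Its analysis uses the volume argument of van der Hoog et al. (2024); see also Cardinal et al. (2013). Algorithm 2 is a variant of Fixed Share (Herbster and Warmuth, 1998), and Section 5.3 uses the recursive aggregation of Pasteris et al. (2024).

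## 3 Number of effective experts in a dying tree

Working up from the leaves, define for $i\in E_v$
$$N(v,i)=\max\Big(\{1\}\cup\{N(u):u\succ v,\ i\notin E_u\}\Big),\qquad N(v)=\sum_{i\in E_v}N(v,i).\tag{2}$$
Let $N=N(\mathcal T)$ be the value at the root. Note that $N\ge K$.

**Lemma 1.** *Let $u\succ v$. Then $N(v,i)\ge N(u,i)$ for $i\in E_u$, and $N(v,i)\ge N(u)$ for $i\in E_v\setminus E_u$. In particular, $N(v)\ge2N(u)$.*

*Proof.* The first two claims are immediate from (2). Sum them over $i$, using that $E_v\setminus E_u$ is nonempty. ∎

It follows that, at an internal node,
$$N(v,i)=\max_{c\text{ child of }v}\begin{cases}N(c,i)&\text{if }i\in E_c,\\ N(c)&\text{if }i\notin E_c.\end{cases}\tag{3}$$
All these values can thus be computed with $O(K)$ operations per node.

A *policy* chooses an expert in $E_v$ at each node $v$. A set of policies is a *cover* if, for every root-to-leaf path and every ordering, some policy agrees with the ordering along the whole path.

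**Theorem 1.** *The smallest cover of $\mathcal T$ has exactly $N(\mathcal T)$ policies. For the tree of a set $\mathcal F$,*
$$(K-m)\max\{2^m,|\mathcal F|\}\le N\le(K-m)\,2^m|\mathcal F|.$$

Three special cases, with $m\le K-1$, can be computed exactly.

1. If the tree is a path, $d_s$ experts die on night $s$, and $A$ experts survive, then $N=A\prod_s(d_s+1)$. This is Theorem 1 of Shayestehmanesh et al. (2019).
2. If Learner knows only that there are at most $m$ nights, then $N=K(K-1)\cdots(K-m)$.
3. If Learner knows the order and that there are at most $m$ nights, but not how many experts die on each, then $N=\sum_{j=0}^{m+1}\binom{K-1}{j}$.

## 4 Regret bounds for partially known order of dying

We begin with a lower bound for a single day that is sharp for every ratio between the horizon and the logarithm of the number of experts. We then prove lower and upper bounds for all trees.

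### 4.1 A sharp lower bound for a single day

Let $\mathrm{kl}(b,a)=b\ln\frac ba+(1-b)\ln\frac{1-b}{1-a}$, and define
$$\phi(x)=\max\{a-b:\ a,b\in[0,1],\ \mathrm{kl}(b,a)\le x\}.$$
This is the optimal form of Pinsker's inequality (Fedotov et al., 2003).

The function $\phi$ is concave because $\mathrm{kl}$ is jointly convex. We have $\phi(0)=0$ and $1-e^{-x}\le\phi(x)<1$, where the lower bound comes from $b=0$. Hence $\phi$ is strictly increasing. The quantity $\mathrm{kl}(\frac12-\delta,\frac12)$ is at most $4\delta^2$ and is asymptotic to $2\delta^2$ as $\delta\to0$. Together with Pinsker's inequality, this gives
$$\tfrac12\min\{1,\sqrt x\}\le\phi(x)\le\min\{1,\sqrt{x/2}\},\qquad \phi(x)\sim\sqrt{x/2}\ \text{ as }x\to0.\tag{4}$$

**Lemma 2.** *For every $\varepsilon\in(0,1)$ there is an $n_0$ with the following property. For all integers $n,k\ge n_0$, there is an $a\in[0,1]$ such that independent $L_1,\dots,L_k\sim\mathrm{Bin}(n,a)$ satisfy*
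$$\mathbb E\max_i(na-L_i)\ge(1-\varepsilon)\,n\,\phi\Big(\frac{\ln k}{n}\Big).$$

### 4.2 Arbitrary dying trees

**Theorem 2.** *(a) For every dying tree and every $T\ge1$,*
$$V_T(\mathcal T)\ge\tfrac1{30}\min\{T,\sqrt{T\ln N}\}.$$

*(b) For every $\varepsilon\in(0,1)$ there is a $C_\varepsilon$, depending only on $\varepsilon$, such that whenever $\min\{T,\ln N\}\ge C_\varepsilon(m+1)$,*
$$V_T(\mathcal T)\ge(1-\varepsilon)\,T\phi\Big(\frac{\ln N}{T}\Big).$$

*Proof sketch.* At a node $v$, Nature holds a random contest among experts with large $N(v,i)$. If $i$ wins, Nature walks to a node $u$ where $i$ is dead and $N(u)=N(v,i)$, and repeats. The ordering that lists the winners collects the gains of all the contests.

By Lemma 1, no expert holds more than half of $N(v)$. So for some $k\ge2$, there are $k$ experts that each hold a fraction at least $1/(k(k+1))$. A contest among them uses up only $O(\ln k)$ of $\ln N$, which leads to (a). For (b), we choose contestants with nearly equal counts and apply Lemma 2. ∎

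The matching strategy weights each expert by its past performance and by its count.

> **Algorithm 1 (Tree-Hedge).** Start with $h(i)=1$ for all $i$. In round $t$, at node $v$:
>
> 1. Play $p_t(i)\propto h(i)N(v,i)$ on $E_v$.
> 2. Multiply each $h(i)$ by $e^{-\eta\ell_t(i)}$.
> 3. If Nature moves to a child $c$, add $\sum_{j\in E_v\setminus E_c}h(j)$ to $h(i)$ for every $i\in E_c$.

**Theorem 3.** *Let $x=\ln N/T$, and let $1/\eta$ be a supergradient of $\phi$ at $x$. The regret of Tree-Hedge is at most*
$$T\phi(x)\le\min\{T,\sqrt{(T/2)\ln N}\}.$$

*Proof.* The supergradient is positive because $\phi$ is strictly increasing. Let $Z=\sum_{i\in E_v}h(i)N(v,i)$, which initially equals $N$. Step 2 multiplies $Z$ by $e^{-\eta\mu_t}$. Step 3 replaces $Z$ by
$$\sum_{i\in E_c}h(i)N(c,i)+\sum_{j\in E_v\setminus E_c}h(j)N(c),$$
which is at most $Z$ by Lemma 1.

Fix an ordering $\pi$, and let $L_\pi$ be its loss so far. By induction over rounds, its current expert $i$ has $h(i)\ge e^{-\eta L_\pi}$. Since $N(v,i)\ge1$, we get $Z\ge e^{-\eta L_\pi}$. At the end of the game, therefore,
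$$\sum_t\mu_t\le L_\pi+Tx/\eta.$$

Now put $a=\hat\ell_t$ and $b=ae^{-\eta}/(1-a+ae^{-\eta})$, and let $y=\mathrm{kl}(b,a)$. Convexity of the exponential gives
$$\eta\mu_t\ge-\ln(1-a+ae^{-\eta})=\eta b+y.$$
Hence
$$\hat\ell_t-\mu_t\le a-b-y/\eta\le\phi(y)-y/\eta\le\phi(x)-x/\eta.$$
Summing over $t$ bounds the regret by $T\phi(x)$, and (4) completes the proof. ∎

### 4.3 Sets of possible orders

For single deaths, the rate depends on $\mathcal F$ only through its size.

**Corollary 1.** *For every nonempty set $\mathcal F$ of sequences of $m$ distinct experts and every $T$,*
$$V_T(\mathcal F)=\Theta\Big(\min\big\{T,\sqrt{T(m+\ln K+\ln|\mathcal F|)}\big\}\Big),$$
*with universal constants. Let $H=\ln((K-m)|\mathcal F|)$. If $H/(m+1)\to\infty$ and $T/H\to\infty$, then $V_T(\mathcal F)=(1+o(1))\sqrt{TH/2}$.*

*Proof.* Theorem 1 and $N\ge K$ give $\max\{H,\,m\ln2,\,\ln K\}\le\ln N\le H+m\ln2$. Apply Theorems 2 and 3 and (4). ∎

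For example, let $m=K-1$ and $T\ge K\ln K$. Any list of $2^{O(K)}$ candidate orders is then as useful, up to a constant factor, as the order itself. If $w$ providers each have $K/w$ experts that die in a known order, then $\ln|\mathcal F|=K\ln w-O(K)$, and the regret is $\Theta(\sqrt{TK\ln(2w)})$.

The theorems also sharpen both cases studied earlier. For an unknown order, case 2 of Section 3 gives $\ln K-1\le\ln N/(m+1)\le\ln K$. Hence, uniformly in $m$,
$$V_T=(1+o(1))\sqrt{(m+1)\,T\ln K/2}\qquad\text{as }K\to\infty\text{ and }\frac{T}{(m+1)\ln K}\to\infty.$$
For a known order with nights of unknown size, case 3 gives $V_T=\Theta\big(\sqrt{T(m+1)\ln(2K/(m+1))}\big)$ for $T\ge\ln N$. In particular, the earlier bound $O(\sqrt{T(m+\log K)})$ does not extend to simultaneous deaths.

## 5 Efficient algorithms for partial knowledge

Tree-Hedge takes $O(K)$ arithmetic operations per round once the counts are available. However, a short description such as a partial order can define an exponentially large tree. Even computing $|\mathcal F|$ is then #P-complete (Brightwell and Winkler, 1991). We now avoid counting altogether. In Sections 5.1 and 5.2, one expert dies per night.

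### 5.1 From forecasts of deaths to regret

A *forecaster* maps each sequence $d$ of deaths to nonnegative weights $q(\cdot\mid d)$ on the remaining experts, summing to at most one. For a continuation $z$ of $d$, let $q(z\mid d)$ be the product of the successive weights. Write $q(d)=q(d\mid\emptyset)$.

Given $d$, let $\omega(z)=2^{-|z|}q(z\mid d)$ for nonempty $z$. For each alive expert $i$, set
$$\nu_d(i)=\frac1{2K}+\frac12\sum_{\substack{z\text{ ends in }i\\ \omega(z)\ge1/K}}\omega(z).$$
The weights $\omega(z)$ sum to at most one, so at most $K$ continuations pass the threshold. If a continuation passes, so do its nonempty prefixes. A tree search therefore computes $\nu_d$ with at most $K+1$ calls to the forecaster.

> **Algorithm 2 (Forecast-Hedge).** For each $l\in[K]$, run the following with $\eta=\sqrt{8l\ln(4K)/T}$, starting from $w=0$.
>
> 1. At the start of a day, with past deaths $d$, delete the dead expert's coordinate (if any), set $w\leftarrow(w+\nu_d)/2$, and normalize.
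> 2. In each round, propose $w$. Then multiply each $w(i)$ by $e^{-\eta\ell_t(i)}$ and normalize.
>
> Combine the $K$ proposals with tuned Hedge.

The use of Hedge over $K$ learning rates follows Shayestehmanesh et al. (2019).

**Theorem 4.** *If the sequence of deaths is $d$, of length $r$, then the regret of Forecast-Hedge is at most*
$$\sqrt{\frac T2\ln\frac1{q(d)}}+3\sqrt{T(r+\ln K)}.$$
*It uses $O(K^2)$ operations per round and at most $K+1$ forecaster calls per day.*

Up to a constant factor, forecasts capture every trade-off between orders that Learner can achieve. For a strategy $\mathsf A$ and a sequence $d$ of $m$ distinct experts, let $R_{\mathsf A}(d)$ be its worst regret over games whose deaths form a prefix of $d$.

**Corollary 2.** *There is a universal $C$ with the following property. For every $K,m,T$ and every strategy $\mathsf A$, there is a forecaster such that, for all $d$, Forecast-Hedge has regret at most $C\,R_{\mathsf A}(d)$ whenever the deaths form a prefix of $d$.*

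*Proof.* List the sequences as $d^1,d^2,\dots$ by nondecreasing $R_{\mathsf A}$. Corollary 1, applied to $\{d^1,\dots,d^l\}$, gives
$$R_{\mathsf A}(d^l)=\Omega\big(\min\{T,\sqrt{T(m+\ln K+\ln l)}\}\big).$$
Take a distribution that gives each $d^l$ probability at least $1/(l(l+1))$, and let $q$ be its conditional probabilities. Apply Theorem 4 and the fact that regret never exceeds $T$. ∎

### 5.2 Partial orders and predicted orders

Suppose that an expert may die only when it is *eligible*, and that eligibility is a monotone function of the set of dead experts. A partial order is the special case in which an expert is eligible once all its predecessors are dead. Let $\mathcal F\ne\emptyset$ be the set of permutations obeying the rules. We identify a permutation with its first $K-1$ entries, so $m=K-1$.

Our forecasters keep a list and give the expert in position $\rho$ the weight
$$\kappa(\rho)=\frac1{2\rho(1+\ln\rho)^2}.$$
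Comparison with an integral shows that these weights sum to at most one. For eligibility rules, the list holds the eligible alive experts, and newly eligible experts are inserted at the front in a fixed order. For a predicted order, the list holds all alive experts in that order.

**Theorem 5.** *(a) For monotone eligibility rules, let $H=\ln|\mathcal F|$. Forecast-Hedge uses $\mathrm{poly}(K)$ operations and eligibility tests per round, and its regret is at most*
$$\sqrt{TH/2}+O\Big(\sqrt{TK\ln(2+H/K)}\Big).$$
*Its regret is $O(V_T(\mathcal F))$ for every $T$. It is at most $(1+o(1))V_T(\mathcal F)$ when $H/K\to\infty$ and $T/H\to\infty$.*

*(b) If the true order has at most $Q\le\binom K2$ inversions relative to the predicted order, then the regret of Forecast-Hedge is*
$$O\Big(\min\big\{T,\sqrt{TK\ln(2+Q/K)}\big\}\Big).$$
*The algorithm does not use $Q$, and this rate is optimal even among strategies that know $Q$.*

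### 5.3 Extension to knowledge of the dates of death

So far Nature has been free to choose when deaths occur. Now let $\mathcal S$ be any nonempty set of *schedules* $(E^1,\dots,E^T)$, with simultaneous deaths allowed. Let $V(\mathcal S)$ be the minimax regret when Learner knows that the schedule lies in $\mathcal S$.

Consider the tree of nonempty prefixes of these schedules. A prefix $v$ has length $|v|$ and last set $E_v$. Put $g(n,k)=\min\{n,\sqrt{n\ln k}\}$, and define
$$G(v,i)=\max\Big(\{0\}\cup\{G(u):u\succ v,\ i\notin E_u\}\Big),$$
$$G(v)=\max_{u\succeq v}\ \max_{\emptyset\ne A\subseteq E_u}\Big[g\big(|u|-|v|+1,\,|A|\big)+\min_{i\in A}G(u,i)\Big].\tag{5}$$
Let $G(\mathcal S)$ be the value at the root. For each size of $A$, only the experts with the largest $G(u,i)$ matter. So $G$ can be computed in time polynomial in $K$ and the size of the tree.

**Theorem 6.** *There is a universal $C$ such that the following hold.*

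*(a) For every $\mathcal S$,*
$$\tfrac1{30}\,G(\mathcal S)\le V(\mathcal S)\le C\,G(\mathcal S)\ln\ln(4K).$$

*(b) Suppose that the experts die in the order $1,2,\dots$, any number per night. There is one algorithm, told nothing else about the schedule $S$, whose regret is at most $C\,V(\{S\})$ for every such $S$. It uses $O(K\log(2T))$ operations per round. Moreover, $V(\{S\})=\Theta(G(\{S\}))$.*

The benchmark in (b) is the minimax regret of a Learner who is given the entire schedule in advance. Thus (b) implies the earlier known-order upper bound, and replaces a worst case over schedules by a guarantee for each schedule.

## 6 Conclusion

One recursively defined count determines the minimax regret for dying experts, under any knowledge of the order and for every horizon. For single deaths, the rate depends only on $K$, $m$, $T$ and the number of possible orders. For partial orders and predicted orders, it can be attained in polynomial time.

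Two gaps remain. We have not found the leading constant when $\min\{T,\ln N\}=O(m+1)$, which includes a fully known order with $m=K-1$. We also do not know an efficiently computable quantity that removes the factor $\log\log K$ in Theorem 6(a).

## A Proofs for Section 3

### A.1 Proof of Theorem 1

Let $M(v)$ be the size of a smallest cover of the subtree at $v$. Let $M(v,i)$ be the number of policies needed for the behaviors that use $i$ at $v$. A policy serves only behaviors that agree with it at $v$, so $M(v)=\sum_iM(v,i)$. At a leaf, $M(v,i)=1$.

Consider the continuations, in the subtree of a child $c$, of the behaviors that use $i$ at $v$. If $i\in E_c$, they are exactly the behaviors that use $i$ at $c$, and they need $M(c,i)$ policies. If $i\notin E_c$, they are all the behaviors from $c$, and they need $M(c)$ policies. A policy can be defined independently on the subtrees of different children, so $M(v,i)$ is the largest of these numbers. Thus $M$ satisfies (3), and $M=N$.

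Now consider the tree of $\mathcal F$. Every leaf has count $K-m$, so Lemma 1 gives $N\ge2^m(K-m)$. Different children of $v$ lose different experts, so Lemma 1 also gives $N(v)\ge\sum_cN(c)$. Hence $N\ge|\mathcal F|(K-m)$.

Along a fixed path, a behavior is determined by its final expert and by the set of dying experts it uses. There are at most $2^m(K-m)$ such behaviors. One policy for each pair of a path and a behavior gives a cover, which proves the upper bound. ∎

### A.2 The three special cases

On a path, (3) gives $N(v)=(d_s+1)N(c)$ across night $s$.

In the other two cases, let $f(n,r)$ be the count at a node with $n$ alive experts and at most $r$ nights left. Then $f(n,0)=n$ and $f(1,r)=1$. For $n\ge2$ and $r\ge1$, we argue by induction, using that the formulas below are nondecreasing in both arguments.

For an unknown order, (2) gives
$$f(n,r)=n\,f(n-1,r-1)=\frac{n!}{\max\{n-r-1,0\}!}.$$
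For a known order, the last expert has count $1$, and the expert with $l\ge1$ successors has count $f(l,r-1)$. Therefore
$$f(n,r)=1+\sum_{l=1}^{n-1}\sum_{j=0}^{r}\binom{l-1}{j}=\sum_{j=0}^{r+1}\binom{n-1}{j}.\qquad∎$$

## B Proofs for Section 4

### B.1 Proof of Lemma 2

Let $\delta=\varepsilon/4$ and $x=\ln k/n$. Choose $(a,b)$ attaining $\phi((1-2\delta)x)$. By concavity, $a-b\ge(1-2\delta)\phi(x)$.

Let $P_a$ and $P_b$ be the probabilities of the event $L\le nb+\sqrt{n/\delta}$ under $L\sim\mathrm{Bin}(n,a)$ and $L\sim\mathrm{Bin}(n,b)$, respectively. Chebyshev's inequality gives $P_b\ge1-\delta$. By the data-processing inequality,
$$(1-2\delta)\ln k\ge n\,\mathrm{kl}(b,a)\ge\mathrm{kl}(P_b,P_a)\ge(1-\delta)\ln(1/P_a)-\ln2.$$
Thus $\ln(1/P_a)\le(1-\delta)\ln k+2\ln2$, that is, $kP_a\ge k^\delta/4$.

Put $X=\max_i(na-L_i)$. For large $k$, with probability at least $1-\exp(-k^\delta/4)\ge1-\delta$, we have $X\ge n(a-b)-\sqrt{n/\delta}$. The negative part of $X$ is at most $|na-L_1|$, whose mean is at most $\sqrt n/2$. Therefore
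$$\mathbb EX\ge(1-3\delta)\,n\phi(x)-2\sqrt{n/\delta}.$$
By (4), $n\phi(x)\ge\frac12\sqrt{n\min\{n,\ln k\}}$. So the last term is at most $\delta n\phi(x)$ once $n$ and $k$ exceed a threshold depending only on $\delta$. ∎

### B.2 Proof of Theorem 2

We use randomized strategies of Nature that ignore Learner's play. In each round, conditionally on the past, all alive experts will have the same expected loss $a_t$. Learner's conditional expected loss is then also $a_t$. Call $a_t-\ell_t(i)$ the *gain* of expert $i$. The minimax regret is at least the expected total gain of any ordering chosen in hindsight.

Nature plays in *stages*, starting at the root. A stage at $v$ begins with a contest, during which Nature stays at $v$. The contest designates a winner $i\in E_v$.

- If $N(v,i)=1$, Nature stops and gives zero losses until the end.
- Otherwise, Nature walks to a node $u\succ v$ with $i\notin E_u$ and $N(u)=N(v,i)$. It plays one round of zero losses before each move, and starts a new stage at $u$.

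During each contest, that contest's winner is alive and all earlier winners are dead. The ordering that lists the winners in turn therefore gains the sum of their gains in their own contests. It remains to specify the contests.

**Part (a).** A *duel* on a set $A$ of even size splits $A$ into two halves and lasts $n$ rounds. In each round, a fair coin gives loss $0$ to one half and loss $1$ to the other. Experts outside $A$ have loss $1/2$. The half with the smaller total loss advances, with ties broken arbitrarily.

Each advancing expert gains $|Y|/2$, where $Y$ is a sum of $n$ independent random signs. Khintchine's inequality gives $\mathbb E|Y|\ge\sqrt{n/2}$ (Cesa-Bianchi and Lugosi, 2006, Lemma A.9). So the expected gain is at least $\sqrt{n/8}$.

Every stage begins at a node with $N(v)\ge2$. By (2) and Lemma 1, each fraction $N(v,i)/N(v)$ is then at most $1/2$. These fractions sum to one, whereas
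$$\sum_{k=2}^{|E_v|}\frac1{k(k+1)}<\frac12.$$
Hence, for some $k\ge2$, the $k$th largest fraction is at least $1/(k(k+1))$. Let $j=\lfloor\log_2k\rfloor\ge1$. The contest is a knockout of $j$ duels among the $2^j$ experts with the largest fractions. Its winner satisfies
$$N(v,i)\ge2^{-2j-2}N(v)\ge16^{-j}N(v).$$
This has two consequences. By Lemma 1, the subsequent walk has at most $4j$ edges. Also, if the stages were run to completion, they would contain at least $\lceil\log_{16}N\rceil$ duels in total, for every outcome of the coins.

For $T\ge5$, put
$$D=\min\{\lceil\log_{16}N\rceil,\lfloor T/5\rfloor\},\qquad n=\lfloor T/(5D)\rfloor\ge1.$$
Nature stops after exactly $D$ duels. If this interrupts a knockout, any remaining contestant is its winner. At most $Dn+4D\le5Dn\le T$ rounds are used. Since $n\ge T/(10D)$ and $D\ge\frac1{10}\min\{\ln N,T\}$, the expected gain is at least
$$D\sqrt{n/8}\ge\sqrt{DT/80}\ge\sqrt{T\min\{\ln N,T\}/800}\ge\tfrac1{30}\min\{T,\sqrt{T\ln N}\}.$$
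For $T\le4$, a single one-round duel gains $1/2\ge T/30$.

**Part (b).** It suffices to prove the bound with $1-3\varepsilon$ in place of $1-\varepsilon$, for $\varepsilon<1/3$. Let $x=\ln N/T$. At a node $v$, define for integers $j\ge0$
$$A_j=\{i\in E_v:\ e^{-j-1}<N(v,i)/N(v)\le e^{-j}\}.$$
The numbers $1/((j+1)(j+2))$ sum to one. So for some $j$, the fractions in $A_j$ total at least $1/((j+1)(j+2))$, and hence
$$|A_j|\ge\frac{e^j}{(j+1)(j+2)}.$$
The contest is held among this $A_j$ and lasts $n=\lfloor(1-\varepsilon)j/x\rfloor$ rounds.

Let $n_0$ come from Lemma 2. Choose $n_1\ge n_0$, depending only on $\varepsilon$, so that $j\ge n_1$ implies $|A_j|\ge\max\{n_0,e^{(1-\varepsilon)j}\}$. Call the stage *good* if $j\ge n_1$ and $n\ge n_1$.

In a good stage, all alive experts receive independent Bernoulli losses, with the parameter that Lemma 2 provides for $n$ and $k=|A_j|$. The best member of $A_j$ wins. Since $\ln|A_j|/n\ge x$, its conditional expected gain is at least $(1-\varepsilon)n\phi(x)$. In any other stage, all losses are zero and an arbitrary member of $A_j$ wins.

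There are at most $m+1$ stages. Passing from $N(v)$ to the winner's $N(v,i)$ reduces the logarithm by an amount in $[j,j+1)$, and the final count is $1$. Summing over stages gives, for every outcome,
$$\ln N-(m+1)\le\sum j\le\ln N.$$
Set $C_\varepsilon=(n_1+2)/\varepsilon$ and
$$\theta=(m+1)\max\{1,1/x\}=\frac{(m+1)T}{\min\{T,\ln N\}}\le\frac T{C_\varepsilon}.$$
The construction uses at most $(1-\varepsilon)T+m\le T$ rounds. The contests last at least $(1-\varepsilon)T-2\theta$ rounds in total. A stage that is not good has $n\le n_1\max\{1,1/x\}$, so such stages account for at most $n_1\theta$ of these rounds.

Good contests therefore last at least $(1-2\varepsilon)T$ rounds, for every outcome. Summing their conditional expected gains gives at least $(1-\varepsilon)(1-2\varepsilon)T\phi(x)\ge(1-3\varepsilon)T\phi(x)$. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 4

For every history $d'$, we have $\sum_i\nu_{d'}(i)\le1$ and $\nu_{d'}(i)\ge1/(2K)$. Moreover, every continuation $z$ ending in $i$ satisfies
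$$\nu_{d'}(i)\ge\omega(z)/2=2^{-|z|-1}q(z\mid d').\tag{6}$$
Indeed, either $z$ appears in the sum defining $\nu_{d'}(i)$, or $\omega(z)<1/K$.

Fix one copy, with rate $\eta$, and an ordering $\pi$. Consider a phase of $\pi$ that uses expert $i$, begins after the deaths $d'$, and spans $j$ days. The normalization in step 1 cannot decrease a weight. So $w(i)\ge\nu_{d'}(i)/2$ at the start of the phase, and each later application of step 1 at most halves $w(i)$. Each round multiplies $w(i)$ by $\exp(\eta(\mu_t-\ell_t(i)))$. Since $w(i)\le1$ at the end,
$$\eta\sum_{t\in\text{phase}}(\mu_t-\ell_t(i))\le j\ln2+\ln\frac1{\nu_{d'}(i)}.\tag{7}$$

If the phase is not the last, its days end with a sequence $z$ of $j$ deaths whose last entry is $i$. By (6), the right side of (7) is at most $3j\ln2+\ln(1/q(z\mid d'))$. For any phase, including the last, it is at most $(j+1)\ln2+\ln K\le j\ln(4K)$.

There are $r+1\le K$ days. Summing (7) and using (1), we find that the copy has regret at most $\Lambda/\eta+\eta T/8$, where
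$$\Lambda=\min\Big\{\ln\frac1{q(d)}+3(r+1)\ln2+\ln K,\ \ K\ln(4K)\Big\}.$$
The copy $l=\lceil\Lambda/\ln(4K)\rceil\in[K]$ thus has regret at most
$$\sqrt{\tfrac T2\big(\Lambda+\ln(4K)\big)}\le\sqrt{\tfrac T2\ln\tfrac1{q(d)}}+\sqrt{\tfrac72\,T(r+\ln K)}.$$
Combining the copies adds at most $\sqrt{(T/2)\ln K}$, and $\sqrt{7/2}+\sqrt{1/2}<3$.

Each copy takes $O(K)$ operations per round. The vector $\nu_d$ is shared by the copies and takes $O(K^2)$ operations besides the forecaster calls. ∎

### C.2 Proof of Theorem 5

Let $d$ be a full permutation that extends the observed deaths and satisfies the hypothesis of the relevant part. Run the forecaster along all of $d$, and let $\rho_i$ be the list position of $i$ just before its removal. Every prefix of $d$ has $q$-weight at least $q(d)$. With $B=\sum_i\ln\rho_i$, Jensen's inequality gives
$$\ln\frac1{q(d)}\le B+K\ln2+2K\ln(1+B/K).\tag{8}$$

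**Part (a).** Number the $2K$ insertions and removals chronologically. Suppose that $i$ is inserted at step $\alpha_i$ and removed at step $\beta_i$. Every expert ahead of $i$ at its removal was inserted between these steps, so $\rho_i\le\beta_i-\alpha_i$.

Take a point $y$ with distinct coordinates in the box $\prod_i(\alpha_i,\beta_i)$, and sort the experts by increasing $y_i$. Every expert removed before step $\alpha_i$ precedes $i$ in this order, and those experts suffice to make $i$ eligible. By monotonicity, the sorted order belongs to $\mathcal F$.

The points of $[0,2K]^K$ that induce a given order have volume $(2K)^K/K!\le(2e)^K$. Comparing volumes,
$$\prod_i\rho_i\le\prod_i(\beta_i-\alpha_i)\le(2e)^K|\mathcal F|.$$
So $B\le H+2K$, and (8) gives $\ln(1/q(d))\le H+O(K\ln(2+H/K))$. The regret bound follows from Theorem 4. The optimality claims follow from Corollary 1 and the fact that regret is at most $T$.

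**Part (b).** Here $\sum_i(\rho_i-1)$ is the number of inversions of $d$. Hence $B\le K\ln(1+Q/K)$ by concavity. The upper bound follows from (8) and Theorem 4.

For the lower bound, let $h=\lfloor Q/K\rfloor+1\le K$. Any order that always removes one of the first $h$ experts in the list has at most $K(h-1)\le Q$ inversions. There are $h!\,h^{K-h}\ge(h/e)^K$ such orders. The set $\mathcal F$ of these orders thus satisfies $K+\ln|\mathcal F|\ge K\max\{1,\ln h\}$, and Corollary 1 gives the claim. ∎

### C.3 Proof of Theorem 6

**Lower bound.** We show by induction from the leaves that, from round $|v|$ onward, Nature can produce a behavior with expected gain at least $G(v)/30$, in the sense of Appendix B.2.

Let $u$ and $A$ attain the maximum in (5), and put $n=|u|-|v|+1$. Nature follows the schedule from $v$ to $u$, and all of $A$ is alive during these $n$ rounds. It plays the construction of Theorem 2(a) for the one-node tree on $A$, giving every other expert the common mean loss. The winner $i\in A$ has expected gain at least $g(n,|A|)/30$. If $|A|=1$, zero losses suffice.

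If $G(u,i)>0$, Nature proceeds with zero losses to a prefix attaining $G(u,i)$, where $i$ is dead, and applies the induction hypothesis. Otherwise it completes the schedule with zero losses. By (5), the total expected gain is at least $G(v)/30$.

**A switching lemma.** Put $k_l=2^{2^l}$. The *level* of an integer $\rho\ge1$ is the least $l\ge0$ with $\rho<k_l$. Level $0$ means $\rho=1$, and level $l\ge1$ means $k_{l-1}\le\rho<k_l=k_{l-1}^2$. The next lemma applies the method of Pasteris et al. (2024) to base algorithms that favor highly ranked experts.

**Lemma 3.** *Suppose that before each round Learner has a ranking of the alive experts, in which $i$ has position $\rho_t(i)$. There is an algorithm with the following guarantee. Take any $T'\le T$ and any partition of $[1,T']$ into intervals $I$. For each $I$, let $i_I$ be an expert alive throughout $I$, and let $l(I)$ be the largest level of $\rho_t(i_I)$ on $I$. Then*
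$$\sum_I\sum_{t\in I}\big(\hat\ell_t-\ell_t(i_I)\big)\le C'\sum_Ig(|I|,k_{l(I)})$$
*for a universal $C'$. The algorithm uses $O(K\log(2T))$ operations per round.*

*Proof.* A dyadic interval has the form $[a2^s,(a+1)2^s)$ with integers $a\ge1$ and $s\ge0$. For each dyadic interval $J$, define a base algorithm $\mathsf B_J$ as follows.

For each $l$ up to the level of $K$, run Hedge, tuned for $|J|$ rounds, on the experts whose positions have level at most $l$ at the start of $J$. An expert that has died is treated as a copy of the alive expert with the smallest index. Combine these instances by Hedge with initial weights $2^{-l-1}$ and rate $|J|^{-1/2}$.

Against an expert that is alive throughout $J$ and initially has level at most $l$, the regret of $\mathsf B_J$ is at most
$$\min\Big\{|J|,\ \sqrt{|J|\ln(k_l)/2}+(l+2)\sqrt{|J|}\Big\}=O(g(|J|,k_l)).$$

Let $\mathsf A_J=\mathsf B_J$ if $|J|=1$. Otherwise, $\mathsf A_J$ runs tuned Hedge on two strategies. One is $\mathsf B_J$, and the other runs $\mathsf A$ on the two halves of $J$ in succession. Learner runs $\mathsf A_J$ on the blocks $J=[2^s,2^{s+1})$, one after another. Each round lies in $O(\log(2T))$ dyadic intervals. Each of them costs $O(\sum_l\min\{K,k_l\})=O(K)$ operations.

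For the analysis, replace the rounds after $T'$ by rounds with zero losses and no deaths, up to the end of the current block. This does not affect the first $T'$ rounds, and it adds at most one interval, of length less than $T'$.

Split each interval into its maximal dyadic subintervals, of which there are at most two of each length. These subintervals are the leaves of full binary trees rooted at the blocks. Unrolling the definition of $\mathsf A_J$ bounds the regret by the regrets of the $\mathsf B_J$ at the leaves, plus
$$\sum_{\text{nodes }J}\sqrt{|J|}=\sum_{\text{leaves }J'}\ \sum_{\text{nodes }J\supseteq J'}\frac{|J'|}{\sqrt{|J|}}\le4\sum_{\text{leaves }J'}\sqrt{|J'|}.$$
Since $g(n,k)\le g(2n,k)/\sqrt2$, the leaves inside $I$ contribute $O(g(|I|,k_{l(I)}))$ in total. On the added interval the base regrets are zero, so it contributes $O(\sqrt{T'})=O(\sum_I\sqrt{|I|})$. This is absorbed because $g(n,2)=\sqrt{n\ln2}$. ∎

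**Setup for the upper bounds.** Let $v_t$ be the realized prefix of length $t$. Let $T'$ be the last round with at least two alive experts; later rounds contribute no regret. For the analysis, regard every expert as dead in round $T'+1$. Put $G_t=G(v_t)$ for $t\le T'$, and $G_{T'+1}=0$.

By (5), the sequence $G_t$ is nonincreasing. For an interval $I=[s,t]$, write $\Delta_I=G_s-G_{t+1}\ge0$. Over any partition of $[1,T']$, these quantities sum to $G(\mathcal S)$.

Let $s\le t\le t'\le T'$. If $k$ experts $i\in E^t$ satisfy $G(v_t,i)\ge G_{t'+1}$, then (5) gives
$$g(t-s+1,k)\le G_s-G_{t'+1}.\tag{9}$$
Every expert that is alive in round $t$ and dead in round $t'+1$ satisfies this condition.

Fix an ordering, and cut each of its phases within $[1,T']$ into *pieces* as follows. If the phase uses $i$, its first piece ends at the last round in which the level of $\rho_t(i)$ attains its maximum over the phase. Repeat on the rest of the phase. The levels $l(I)$ of successive pieces of a phase strictly decrease. By Lemma 3, it suffices to bound $\sum_Ig(|I|,k_{l(I)})$ over all pieces.

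**Part (a).** Rank the alive experts by decreasing $G(v_t,i)$. Let $P$ be a phase that uses $i$ and ends in round $t'$.

Consider a piece $I\subseteq P$ of level $l\ge1$ that ends in round $t$. The first $\rho_t(i)\ge k_{l-1}$ experts in the ranking all have value at least $G(v_t,i)\ge G_{t'+1}$. By (9),
$$g(|I|,k_l)\le\sqrt2\,g(|I|,k_{l-1})\le\sqrt2\,\Delta_P.$$
A phase has $O(\ln\ln(4K))$ such pieces.

There is at most one piece of level $0$, and it costs at most $g(|P|,2)$. Suppose that $P$ is followed by a phase $P^+$. The experts of both phases are alive throughout $P$ and dead after $P^+$, so (9) gives $g(|P|,2)\le\Delta_P+\Delta_{P^+}$. If $P$ is the last phase, any two experts of $E^{T'}$ give $g(|P|,2)\le\Delta_P$. Summing over phases proves (a).

**Part (b).** Rank the alive experts by increasing index, which requires no knowledge of $S$. In the analysis, take $\mathcal S=\{S\}$. Within a phase that uses $i$, the position $\rho_t(i)$ changes only when an expert dies. So every piece ends with a death.

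Let $I$ be a piece of level $l$ in such a phase, and let $I^+$ be the next piece, possibly in the next phase. If $I$ is the last piece, read "after $I^+$" as "after $I$" and set $\Delta_{I^+}=0$. We claim that at least $\max\{2,k_l^{1/4}\}$ experts alive in the last round of $I$ are dead after $I^+$.

At least two are, because both pieces end with a death, or else $I$ is last and all of $E^{T'}$ dies. This proves the claim for $l\le1$.

For $l\ge2$, at least $k_{l-1}$ experts with index at most $i$ are alive in the last round of $I$. After $I^+$, there are two possibilities. Either $i$ is dead, and then all these experts are dead. Or a further piece of the same phase begins, of level at most $l-2$, and then fewer than $k_{l-2}$ of them remain. In both cases at least $k_{l-1}-k_{l-2}\ge k_{l-2}=k_l^{1/4}$ have died, which proves the claim.

Since $g(n,k^4)\le2g(n,k)$, the claim and (9) give
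$$g(|I|,k_l)\le2(\Delta_I+\Delta_{I^+}).$$
By Lemma 3, the regret is at most $4C'G(\{S\})$. Together with the lower bound $G(\{S\})\le30\,V(\{S\})$, this proves both assertions of (b). ∎
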